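# On the equivalence of discriminant analysis and mutual information for linear feature extraction: a proof by Gibbs' inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petridis and Perantonis gave a hierarchy of three data models under which linear discriminant analysis, heteroscedastic discriminant analysis and maximization of mutual information coincide and are Bayes optimal. This paper gives a short proof of their theorem. Gibbs' inequality shows that mutual information reaches its upper bound exactly when the extracted features are sufficient. It also shows that the heteroscedastic criterion reaches its upper bound exactly when the discarded features are independent noise. For Gaussian classes, subtracting a linear regression turns the first condition into the second. No negentropy, sphering or matrix inequality is needed.

*Keywords:* Linear feature extraction; Heteroscedastic discriminant analysis; Mutual information; Bayes error; Sufficiency; Gibbs' inequality

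## 1. Introduction

In discriminant linear feature extraction (DLFE), an $n$-dimensional observation from one of $K$ classes is replaced by $m<n$ linear features. Ideally these minimize the Bayes error. Since that error is hard to optimize, other criteria are used, and one wants to know when nothing is lost by doing so.

Three criteria concern us. *Linear discriminant analysis* (LDA) compares overall and within-class covariance. *Heteroscedastic discriminant analysis* (HDA), due to Kumar and Andreou [2], is a likelihood criterion that allows unequal class covariances. *Maximization of mutual information* (MMI) assumes no parametric model. Petridis and Perantonis [1] compared them under the homoscedastic Gaussian (HOG) model, Kumar and Andreou's heteroscedastic (KAH) model and the zero information loss (ZIL) model. The last two models involve a source dimension $d$. Their main result [1, Propositions 2, 4, 5, 6 and Fig. 4] is the following.

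**Theorem.**

1. *Under the ZIL model with $m\ge d$, every MMI optimal matrix is Bayes optimal.*
2. *A KAH model is a ZIL model with the same source. A HOG model is a KAH model with $d=\min(K-1,n)$.*
3. *Under the KAH model with $m\ge d$, HDA and MMI have the same optimal matrices, and these are Bayes optimal.*
4. *Under the HOG model with $m\ge K-1$, LDA, HDA and MMI have the same optimal matrices, and these are Bayes optimal.*

The proof in [1] rewrites HDA as a ratio of determinants and then controls a negentropy term. The same ratio was studied by Nenadic [3] as a substitute for mutual information, and by Cook and Forzani [4], who identified its maximizing subspace. Its increment under the addition of one variable is the selection statistic of Jiang and Liu [5]. Linear sufficiency for Gaussian classes goes back at least to Peters, Redner and Decell [6].

The purpose of this paper is to obtain the theorem from three observations:

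- a matrix attains the upper bound of MMI exactly when it extracts a source for the ZIL model;
- for Gaussian classes, a matrix attains the upper bound of HDA exactly when it extracts a source for the KAH model;
- for Gaussian classes, the two models have the same sources.

The ideas behind these are known. The first is the equality case of the data processing inequality [7]. The second applies the principle that expected log-likelihood is largest at the true distribution [8], used for linear unmixing in [9]. The third rests on the description of sufficiency by a common regression, which appears in [4]. Our contribution is to show that together they give the whole theorem, provided the discarded features are kept as a free variable.

Section 2 defines the criteria and the Gaussian models. Section 3 treats MMI and Section 4 treats HDA. Section 5 relates the models and completes the proof. Section 6 gives examples and clarifies a convention of [1], and Section 7 compares the argument with earlier ones.

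## 2. Foundations of the three criteria

### 2.1. The extraction problem

Let $X\in\mathbb R^n$ be the observation and $\Omega\in\{1,\dots,K\}$ its class, with $K\ge2$ and priors $\pi_k>0$. We write $P(k|Y)$ for the posterior probability of class $k$ given $Y$, and $p_k$ for densities within class $k$. The Bayes error

$$P_e(\Omega|Y)=1-E\max_k P(k|Y)\tag{1}$$

is the least error of any rule based on $Y$.

Fix $1\le m<n$. All criteria are optimized over $n\times m$ matrices $A$ of rank $m$. Such a matrix is *Bayes optimal* if it minimizes $P_e(\Omega|A^\top X)$. A *complement* of $A$ is any $C$ for which $[A\;C]$ is square and nonsingular. Throughout,

$$U=A^\top X,\qquad V=C^\top X$$

are the extracted and the discarded features.

For LDA, HDA and the Gaussian models, the class covariance matrices $\Sigma_k$ are assumed positive definite, as the criteria require. The class means are $\mu_k$, the overall covariance matrix is $\Sigma$, and $\bar\Sigma=\sum_k\pi_k\Sigma_k$. Determinants are written $|\cdot|$, and logarithms are natural.

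We use two textbook facts.

- **Gibbs' inequality** [7]. If $p$ and $q$ are probability densities with respect to the same measure, then $\int p\log(p/q)\ge0$, with equality if and only if $p=q$ almost everywhere.
- **Gaussian regression** [10, Section 2.5]. If $(U,V)$ is a nondegenerate Gaussian vector, the law of $V$ given $U=u$ is $\mathcal N(b+Bu,R)$, where $b,B,R$ do not depend on $u$.

### 2.2. LDA and the HOG model

A matrix is *LDA optimal* if it maximizes

$$f_{\rm LDA}(A)=\log|A^\top\Sigma A|-\log|A^\top\bar\Sigma A|.\tag{2}$$

**Definition 1 (HOG model).** The classes are Gaussian and $\Sigma_k=\bar\Sigma$ for all $k$.

### 2.3. HDA and the KAH model

Call a matrix and a complement $(A,C)$ a *splitting* if $V$ is independent of the pair $(U,\Omega)$.

**Definition 2 (KAH model).** The classes are Gaussian, and there is a splitting $(F,C)$ in which $F$ has $d$ columns. The vector $F^\top X$ is called the source.

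This restates the moment conditions [1, Eq. (9)]. For Gaussian classes, a pair is a splitting exactly when $U$ and $V$ are uncorrelated in each class and $V$ has the same mean and covariance in all classes.

A matrix $A$ is *HDA optimal* if, together with some complement $C$, it maximizes

$$L(A,C)=\log\big(|[A\;C]|^2\big)-\log|C^\top\Sigma C|-\sum_k\pi_k\log|A^\top\Sigma_kA|.\tag{3}$$

This is the criterion of [2]; see [1, Eq. (10)].

The proofs in [1] take $C$ orthogonal to $A$ after sphering, which means $A^\top\Sigma C=0$. Every $A$ has such an *uncorrelated* complement. For it, $|[A\;C]|^2|\Sigma|=|A^\top\Sigma A|\,|C^\top\Sigma C|$, so $L(A,C)=f_{\rm HDA}(A)-\log|\Sigma|$, where

$$f_{\rm HDA}(A)=\log|A^\top\Sigma A|-\sum_k\pi_k\log|A^\top\Sigma_kA|.\tag{4}$$

Thus maximizing (4), which is [1, Eq. (27)], amounts to maximizing (3) over uncorrelated pairs. We prove the theorem for both forms.

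### 2.4. MMI

A matrix is *MMI optimal* if it maximizes $I(\Omega;A^\top X)$, where

$$I(\Omega;Y)=H(\Omega)+E\log P(\Omega|Y)\tag{5}$$

and $H(\Omega)=-\sum_k\pi_k\log\pi_k$. Both terms are finite because there are finitely many classes.

## 3. The ZIL model and Bayes optimality of MMI

Call $A$ *sufficient* if $P(k|X)=P(k|U)$ almost surely for every $k$. Since $P(k|U)=E[P(k|X)\mid U]$, this says that the posterior is a function of $U$. In particular, appending columns preserves sufficiency.

**Definition 3 (ZIL model).** Some $n\times d$ matrix $G$ of rank $d$ is sufficient. The vector $G^\top X$ is called the source.

**Lemma 1.** *For any distribution of the data,*

$$I(\Omega;X)-I(\Omega;U)=E\log\frac{P(\Omega|X)}{P(\Omega|U)}\ge0,\tag{6}$$

*and the difference vanishes if and only if $A$ is sufficient.*

This is Gibbs' inequality applied to the posteriors (Appendix A.1). It gives part 1 of the theorem.

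**Proposition 1.** *Under the ZIL model with $m\ge d$, sufficient $n\times m$ matrices exist. They are exactly the MMI optimal matrices, and they are Bayes optimal.*

**Proof.** Extend $G$ to an $n\times m$ matrix of rank $m$. This matrix is sufficient, so the bound of Lemma 1 is attained, and the maximizers are the sufficient matrices. By (1), each of them has $P_e(\Omega|U)=P_e(\Omega|X)$. No matrix does better, since a rule based on features of $X$ is a rule based on $X$. ∎

## 4. Formal similarity of HDA and MMI

The HDA criterion satisfies an identity of the same shape as (6). Put $L^*=-\sum_k\pi_k\log|\Sigma_k|$, and let $q$ be the Gaussian density with the overall mean and covariance of $V$.

**Lemma 2.** *For Gaussian classes,*

$$L^*-L(A,C)=2E\log\frac{p_\Omega(U,V)}{p_\Omega(U)\,q(V)}\ge0,\tag{7}$$

*and the difference vanishes if and only if $(A,C)$ is a splitting.*

Each density in (7) contributes one log-determinant, and Gibbs' inequality applies within each class (Appendix A.2).

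## 5. Relation of the models and equivalence of the criteria

### 5.1. The hierarchy of models

The equality cases of Lemmas 1 and 2 describe the same matrices.

**Lemma 3.** *For Gaussian classes, $A$ is sufficient if and only if $(A,C)$ is a splitting for some complement $C$.*

The splitting is obtained by subtracting from $V$ its within-class regression on $U$ (Appendix A.3). Part 2 of the theorem follows.

**Proposition 2.** *For Gaussian classes, the KAH and ZIL models are equivalent and have the same sources. The HOG model satisfies both with $d=\min(K-1,n)$.*

**Proof.** The first assertion is Lemma 3. Under the HOG model,

$$\log\frac{p_k(x)}{p_1(x)}=(\mu_k-\mu_1)^\top\bar\Sigma^{-1}x+\text{const},$$

so the posterior is a function of $K-1$ linear forms. If $K-1<n$, any full rank $n\times(K-1)$ matrix whose range contains the vectors $\bar\Sigma^{-1}(\mu_k-\mu_1)$ is therefore sufficient. If $K-1\ge n$, the source is $X$ itself and nothing is discarded. ∎

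### 5.2. Equivalence and Bayes optimality

It remains to prove parts 3 and 4.

**Proposition 3.** *Under the KAH model with $m\ge d$, the HDA optimal matrices, in either form (3) or form (4), are exactly the MMI optimal matrices, and they are Bayes optimal.*

**Proof.** By Propositions 2 and 1, a sufficient $n\times m$ matrix exists. By Lemma 3 it belongs to a splitting, so the bound $L^*$ of Lemma 2 is attained. Lemma 2, Lemma 3 and Proposition 1 now give, in turn,

$$
\begin{aligned}
A\text{ is HDA optimal}&\iff (A,C)\text{ is a splitting for some }C\\
&\iff A\text{ is sufficient}\\
&\iff A\text{ is MMI optimal}.
\end{aligned}
$$

These matrices are Bayes optimal by Proposition 1. Every splitting is an uncorrelated pair, so restricting (3) to uncorrelated pairs leaves its maximizers unchanged. Hence (4) selects the same matrices. ∎

**Proposition 4.** *Under the HOG model with $m\ge K-1$, the LDA, HDA and MMI optimal matrices coincide, and they are Bayes optimal.*

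**Proof.** Since $\Sigma_k=\bar\Sigma$, the functions (2) and (4) are identical. By Proposition 2, Proposition 3 applies. ∎

## 6. Examples

The complement is introduced in [1, Section 2.3] simply as the orthogonal complement. The examples below illustrate Lemma 3. They also show that orthogonality must be understood after sphering, as it is used in [1, Appendix A.4]: with the Euclidean constraint $A^\top C=0$ in (3), the equivalences are false. This section is not needed for the proof.

**Example 1.** Take two equiprobable Gaussian classes with means $\pm(1,2)^\top$ and common covariance $\operatorname{diag}(1,2)$, and let $m=1$. Then

$$\Sigma=\begin{bmatrix}2&2\\2&6\end{bmatrix},\qquad e^{-L(A,C)}=\frac{|A^\top\bar\Sigma A|\,|C^\top\Sigma C|}{|[A\;C]|^2},\qquad e^{-L^*}=2.$$

The log-odds are $2(x_1+x_2)$, so the only sufficient direction is $A=(1,1)^\top$. The within-class regression of $X_1$ on $U=X_1+X_2$ is $U/3$, with residual $(2X_1-X_2)/3$. Accordingly $C=(2,-1)^\top$ gives a splitting, and $e^{-L}=3\cdot6/9=2$.

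The Euclidean complement $(1,-1)^\top$ gives $e^{-L}=3$. The Euclidean pair $(1,2)^\top$, $(2,-1)^\top$ does better, with $e^{-L}=54/25$. Under the Euclidean constraint, HDA thus misses the LDA and MMI direction even in the HOG model.

**Example 2.** In $\mathbb R^3$, take two equiprobable Gaussian classes with means $\pm e_1$ and common covariance $\operatorname{diag}(1,1,2)$. The KAH model holds with $d=1$ and the Euclidean splitting $(e_1,[e_2\;e_3])$.

For $m=2$, the matrix $A=[e_1,\;e_2+e_3]$ is sufficient, and the complement $2e_2-e_3$ attains $e^{-L}=e^{-L^*}=2$. Its Euclidean complement $e_2-e_3$ gives $9/4$, whereas the Euclidean pair $([e_1\;e_2],e_3)$ gives $2$. So an MMI optimal matrix need not be optimal for the constrained criterion.

**Remark.** Bayes optimality of HDA does survive if the Euclidean constraint is imposed both in Definition 2 and in (3). Let $(F,C)$ be a splitting with $F^\top C=0$. Since also $F^\top\Sigma C=0$, the range of $C$ is invariant under $\Sigma$, and we may take its columns to be orthonormal eigenvectors of $\Sigma$. The coordinates of $C^\top X$ are then independent Gaussians. Moving $m-d$ of these columns to $F$ gives a Euclidean splitting with $m$ extracted features. By Lemma 2, every constrained maximizer is therefore a splitting, so its matrix $A$ is sufficient, MMI optimal and Bayes optimal.

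## 7. Discussion and prospects

### 7.1. Comparison with earlier arguments

The proof in [1] first derives (4) by sphering. It then writes (4) as twice the sum of mutual information and negentropy. A separate lemma, resting on the monotonicity of negentropy under projection, shows that the source maximizes the second term too.

Cook and Forzani [4] also eliminate the discarded coordinates. They identify the maximizer of (4) with the subspace of sliced average variance estimation, using properties of positive definite matrices and concavity of the log-determinant (see also [11, Section 3.3]). That identification holds without Gaussianity, a generality the theorem does not require. To reach the theorem, one must still relate that subspace to sufficiency and to mutual information.

A further proof can be assembled from Jiang and Liu [5, Section 2.2]. They determine when their one-variable statistic vanishes by a variance decomposition, the Cauchy–Schwarz inequality and Jensen's inequality. One would identify the statistic with an increment of (4) through Schur complements, sum over a completed basis, and then relate (4) to (3).

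Leaving $C$ in the criterion avoids these steps. Gibbs' inequality, which is already needed for MMI, identifies all the maximizers of (3) at once, for every $m\ge d$. The only further step is the substitution $V\mapsto V-BU$.

### 7.2. Prospects

For Gaussian classes, the three lemmas also give a converse: each of the bounds $I(\Omega;X)$ and $L^*$ is attained with $m$ features only if the KAH model holds with $d=m$. When the bounds are not attained, identities (6) and (7) remain valid, but the argument does not compare their minimizers. That case lies outside the theorem and is left open here.

## Summary

Up to an additive constant and a negative factor, the MMI criterion is a divergence from the ZIL model, and for Gaussian classes the HDA criterion is a divergence from the KAH model. For Gaussian classes the two models are the same. With enough features, both criteria therefore select exactly the sufficient matrices, which preserve the Bayes error. With equal class covariances, LDA is the same criterion as HDA.

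## Appendix A. Proofs

### A.1. Proof of Lemma 1

The identity follows from (5). Since $U$ is a function of $X$, conditioning on $X$ turns the expectation in (6) into

$$E\sum_kP(k|X)\log\frac{P(k|X)}{P(k|U)}.$$

By Gibbs' inequality the sum is nonnegative, and it vanishes exactly where the two posteriors agree. ∎

### A.2. Proof of Lemma 2

Let $Y$ be any $r$-dimensional random vector with nonsingular covariance $S$, and let $g$ be the Gaussian density with the same mean and covariance. Since $E[(Y-EY)^\top S^{-1}(Y-EY)]=r$,

$$-2E\log g(Y)=\log|S|+r\log(2\pi e).$$

Apply this to $V$ with $g=q$. Apply it also, within each class, to the Gaussian vectors $U$ and $(U,V)$. The constants cancel because the dimensions add up, so twice the expectation in (7) equals

$$\log|C^\top\Sigma C|+\sum_k\pi_k\Big(\log|A^\top\Sigma_kA|-\log\big(|[A\;C]|^2|\Sigma_k|\big)\Big)=L^*-L(A,C).$$

By Gibbs' inequality within each class, this is nonnegative, and it vanishes if and only if

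$$p_k(u,v)=p_k(u)\,q(v)\quad\text{for all }k.$$

This factorization makes $V$ independent of $(U,\Omega)$. Conversely, in a splitting $V$ has the same Gaussian law in every class. That law is its overall law, so its density is $q$ and the factorization holds. ∎

### A.3. Proof of Lemma 3

Take any complement $C$, so that $X$ and $(U,V)$ determine each other. All densities are positive and continuous, and Bayes' rule gives

$$\frac{P(k|u,v)}{P(k|u)}=\frac{p_k(v|u)}{\sum_jP(j|u)\,p_j(v|u)}.$$

Hence $A$ is sufficient if and only if $p_k(v|u)$ does not depend on $k$. This holds when $(A,C)$ is a splitting.

Conversely, let $A$ be sufficient. By Gaussian regression in any one class, the common conditional law is $\mathcal N(b+Bu,R)$. Then $V-BU$ has law $\mathcal N(b,R)$ whatever the values of $U$ and $\Omega$, so it is independent of $(U,\Omega)$. Now $V-BU=(C-AB^\top)^\top X$, and $C-AB^\top$ is again a complement of $A$. Thus $(A,\,C-AB^\top)$ is a splitting. ∎
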